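\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\True}{\mathsf{true}}
\newcommand{\EX}{\mathsf{EX}}
\newcommand{\EG}{\mathsf{EG}}
\newcommand{\EU}{\mathsf{EU}}
\newcommand{\EUof}[2]{\mathsf{E}\,#1\,\mathsf{U}\,#2}
\newcommand{\child}{\mathit{chld}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\maxpath}{\mathit{maxpth}}
\newcommand{\cond}{\mathsf{cond}}
\newcommand{\sub}{\sqsubseteq}

\begin{document}
\title{Characterising Minimal CTL Witnesses and Counterexamples
--- A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The outcome of a CTL model check can be explained by a partial model all of
whose completions give that outcome. Rensink has characterised such
\emph{evidence}, and its minimal instances, for formulas built by a core CTL
operator from logically unconstrained arguments. We give a short proof of this
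characterisation, for finite and infinite models. It rests on three properties
of the proposed minimal models: they generate his syntactic evidence
conditions, an adversarial completion creates no new ones, and they form an
antichain. The published list of minimal models needs three small corrections,
each of which we show to be necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

A model checker that evaluates a temporal formula on a system returns one bit,
and its user usually wants to know the reason for that bit. In linear-time
logic, a failed check is explained by a single run. In Computation Tree Logic
(CTL)~\cite{CE81} a single run is in general not enough. To see that no path of
a certain kind exists, one has to see all the branches concerned, and one has
to know that there are no others.

Rensink~\cite{Rensink} expresses this knowledge by marking some states of a
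partial model as \emph{closed}, so that extensions cannot give them further
successors. A partial model is \emph{evidence} for the truth or falsity of a
formula if its information about the arguments of the formula forces that
value. His main result concerns the core operators
$\True,\neg,\vee,\EX,\EU,\EG$. It provides a syntactic condition that is
sufficient for being evidence, and necessary if the arguments are
\emph{unconstrained}, together with a list of the minimal models that satisfy
the condition \cite[Theorems 8, 13, 14 and Corollary 15]{Rensink}.

The proof in~\cite{Rensink} passes through the operators several times. It
transports sets of maximal paths to a larger model for sufficiency, transports
them back from a completion for necessity, and tries every deletion of a single
element for minimality. The last step shows that the listed models are minimal,
but does not address the converse. This leaves two questions: \emph{(i)}~can
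the repeated case analyses be avoided, and \emph{(ii)}~does the list contain
all minimal models?

We answer both by starting from the list, whose members we call
\emph{templates}. For a fixed state, formula and truth value we prove three
facts.
\begin{itemize}
\item A model satisfies the syntactic condition if and only if it has a
template as a submodel. Sufficiency then follows from transitivity of the
submodel order.
\item Completing a model in the least favourable way creates no new template.
This gives necessity, by one argument for all operators.
\item No template is a proper submodel of another. This gives both directions
of the characterisation of minimal models.
\end{itemize}
The last two facts take a few lines each, because they can be checked one state
at a time.

As printed, the list in~\cite{Rensink} interchanges the arguments of $\EU$ in
one row, overlooks that these arguments may coincide, and omits infinitely
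branching counterexamples for $\EG$. Each of these makes the printed statement
false (Example~\ref{ex:corrections}). We prove the statement with the three
points corrected, for the same formulas and models.

Section~\ref{sec:definitions} fixes the definitions and
Section~\ref{sec:evidence} states the results. Sections~\ref{sec:related}
and~\ref{sec:conclusion} discuss earlier work and conclude. The complete proofs
are in Appendix~\ref{sec:appendix}; they use no result from the literature.

\section{Definitions}\label{sec:definitions}

The notions in this section are those of~\cite{Rensink}, in slightly different
notation. For a set $X$, we write $X^*$ and $X^\omega$ for the finite and the
infinite sequences over $X$, and $X^{\leq\omega}$ for their union. A dot
denotes concatenation. The truth values are $0$ and $1$.

A CTL formula is a \emph{core formula} if it has one of the forms
\[
\True,\qquad \neg\psi,\qquad \psi_1\vee\psi_2,\qquad \EX\,\psi,\qquad
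\EUof{\psi_1}{\psi_2},\qquad \EG\,\psi .
\]
The arguments of a formula $\phi$ are its \emph{children}, and form the set
$\child(\phi)$. They may be arbitrary CTL formulas; our proofs never look
inside them. We fix a set $F$ of formulas that contains the children of each of
its members.

\begin{definition}[model, path]
A \emph{model} $M=\langle S,C,R,L\rangle$ consists of a set $S$ of states, a
set $C\subseteq S$ of \emph{closed} states, a set $R\subseteq S\times S$ of
transitions, and a partial function $L$ from $S\times F$ to $\{0,1\}$, the
labelling. States outside $C$ are \emph{open}. A \emph{path} is a non-empty
sequence of states in which consecutive states are related by $R$. It is
\emph{maximal} if it is infinite or ends in a \emph{leaf}, that is, a state
without successors.
\end{definition}
Models may be infinite and infinitely branching. As in~\cite{Rensink}, a fresh
state is always available. We write $\suc(t)$ for the set of successors of $t$
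and $\maxpath(t)$ for the set of maximal paths from $t$; every path extends to
a maximal one. We put $S[\psi,v]=\{t\in S\mid L(t,\psi)=v\}$ and
$C[\psi,v]=C\cap S[\psi,v]$. Subscripts identify the model where needed.

In a model with a total labelling, a proposition $p$ holds at $t$ if
$L(t,p)=1$, and the Boolean operators have their usual meaning. Further,
\begin{itemize}
\item $\EX\,\psi$ holds at $t$ if $\psi$ holds at some successor of $t$;
\item $\EUof{\psi_1}{\psi_2}$ holds at $t$ if some maximal path from $t$ has a
position where $\psi_2$ holds, with $\psi_1$ holding at all earlier positions;
\item $\EG\,\psi$ holds at $t$ if $\psi$ holds throughout some maximal path
from $t$.
\end{itemize}
The other CTL operators are derived from these.

\begin{definition}[submodel]
$M$ is a \emph{submodel} of $N$, and $N$ a \emph{supermodel} of $M$, written
$M\sub N$, if each of the four components of $M$ is included in that of $N$,
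and $\suc_M(t)=\suc_N(t)$ for all $t\in C_M$.
\end{definition}
Since closed states stay closed in supermodels, $\sub$ is a partial order.
Minimality always refers to this order.

\begin{definition}[soundness, consistency]
A model is \emph{sound} if all its states are closed, its labelling is total,
and $L(t,\xi)=1$ exactly when $\xi$ holds at $t$, for all $t\in S$ and
$\xi\in F$. The submodels of sound models are called \emph{consistent}.
\end{definition}

\section{Evidence}\label{sec:evidence}

An \emph{assertion} is a triple $a=(s,\phi,b)$ of a state $s$, a core formula
$\phi\in F$ and a truth value $b$. Models considered in connection with $a$ are
understood to contain $s$.

\begin{definition}[evidence, witness, counterexample]
A model $M$ is \emph{evidence} for $(s,\phi,b)$ if it is consistent, labels
only children of $\phi$, and $L_N(s,\phi)=b$ for all sound $N$ with $M\sub N$.
Evidence is called a \emph{witness} if $b=1$ and a \emph{counterexample} if
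$b=0$.
\end{definition}
Table~\ref{tab:cond} defines the syntactic condition $\cond_M(a)$. Its halves
are the conditions $\mathsf{wts}$ and $\mathsf{ctr}$ of
\cite[Table~1]{Rensink}.

\begin{table}[t]
\caption{The condition $\cond_M(s,\phi,b)$ on a model
$M=\langle S,C,R,L\rangle$.}\label{tab:cond}
\centering\small
$\begin{array}{l@{\quad}l}
\phi & \cond_M(s,\phi,1)\\ \hline
\True & \text{always}\\
\neg\psi & s\in S[\psi,0]\\
\psi_1\vee\psi_2 & s\in S[\psi_1,1]\cup S[\psi_2,1]\\
\EX\,\psi & \suc(s)\text{ meets } S[\psi,1]\\
\EUof{\psi_1}{\psi_2} & \maxpath(s)\text{ meets }
   S[\psi_1,1]^*\cdot S[\psi_2,1]\cdot S^{\leq\omega}\\
\EG\,\psi & \maxpath(s)\text{ meets }
   \bigl(S[\psi,1]^*\cdot C[\psi,1]\bigr)\cup S[\psi,1]^\omega\\[3mm]
\phi & \cond_M(s,\phi,0)\\ \hline
\True & \text{never}\\
\neg\psi & s\in S[\psi,1]\\
\psi_1\vee\psi_2 & s\in S[\psi_1,0]\cap S[\psi_2,0]\\
\EX\,\psi & s\in C\text{ and }\suc(s)\subseteq S[\psi,0]\\
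\EUof{\psi_1}{\psi_2} & \maxpath(s)\subseteq C[\psi_2,0]^{\leq\omega}\cup
   \bigl(C[\psi_2,0]^*\cdot(S[\psi_1,0]\cap S[\psi_2,0])\cdot
   S^{\leq\omega}\bigr)\\
\EG\,\psi & \maxpath(s)\subseteq C^*\cdot S[\psi,0]\cdot S^{\leq\omega}
\end{array}$
\end{table}

\begin{theorem}[sufficiency]\label{thm:sufficient}
Let $a=(s,\phi,b)$ be an assertion. If $\cond_M(a)$ holds, then
$L_N(s,\phi)=b$ for all sound $N$ with $M\sub N$. If in addition $M$ is
consistent and labels only children of $\phi$, it is therefore evidence
for~$a$.
\end{theorem}
The converse can fail when the value of a child is known without a label. For
instance, a single unlabelled state is a counterexample for $\neg\True$. The
following hypothesis from~\cite{Rensink} excludes such cases.

\begin{definition}[unconstrained formula set]
A set $G\subseteq F$ is \emph{unconstrained} if every model that labels only
formulas in $G$ is consistent.
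\end{definition}
Any set of propositions is unconstrained: close all states, fill in the missing
propositions arbitrarily, and evaluate the other formulas.

\begin{theorem}[necessity]\label{thm:necessary}
Let $a=(s,\phi,b)$ be an assertion with $\child(\phi)$ unconstrained. If $M$ is
evidence for $a$, then $\cond_M(a)$ holds.
\end{theorem}
We now describe the minimal models, by listing the kinds of state they may
contain.

\begin{definition}[template]
A \emph{template} for $(s,\phi,b)$ is a model in which all states are reachable
from $s$, and which has the following form.
\begin{itemize}
\item For $\phi=\EX\,\psi$: the state $s$ is open with exactly one successor if
$b=1$, and closed if $b=0$; all other states are open leaves; and
$L=\{(t,\psi)\mapsto b\mid t\in\suc(s)\}$.
\item For the other operators: every state is of a kind listed in row
$(\phi,b)$ of Table~\ref{tab:templates}, and has exactly the labels shown for
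that kind. In the rows marked $\dagger$, there is no infinite path. If
$\psi_1=\psi_2$, only the first kind is allowed.
\end{itemize}
\end{definition}

\begin{table}[t]
\caption{Kinds of state in a template. Where there are two kinds, each has an
underlined feature that the other lacks.}\label{tab:templates}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
$\phi$ & $b$ & first kind & second kind\\ \hline
$\True$ & $1$ & open leaf; no label & ---\\
$\True$ & $0$ & --- & ---\\
$\neg\psi$ & $0,1$ & open leaf; $\psi\mapsto 1-b$ & ---\\
$\psi_1\vee\psi_2$ & $1$ & open leaf; $\underline{\psi_1\mapsto1}$
   & open leaf; $\underline{\psi_2\mapsto1}$\\
$\psi_1\vee\psi_2$ & $0$ & open leaf; $\psi_1\mapsto0$, $\psi_2\mapsto0$
   & ---\\
$\EUof{\psi_1}{\psi_2}$ & $1\;\dagger$
   & open leaf; $\underline{\psi_2\mapsto1}$
   & open, one successor; $\underline{\psi_1\mapsto1}$\\
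$\EUof{\psi_1}{\psi_2}$ & $0$
   & open leaf; $\underline{\psi_1\mapsto0}$, $\psi_2\mapsto0$
   & \underline{closed}; $\psi_2\mapsto0$\\
$\EG\,\psi$ & $1$ & \underline{closed} leaf; $\psi\mapsto1$
   & open, one \underline{successor}; $\psi\mapsto1$\\
$\EG\,\psi$ & $0\;\dagger$ & open leaf; $\underline{\psi\mapsto0}$
   & \underline{closed} non-leaf; no label
\end{tabular}
\end{table}

\noindent
Thus a template for a Boolean operator consists of $s$ alone. For $b=1$, an
$\EU$-template is a finite path without repetitions, and an $\EG$-template is
such a path with a closed end, a lasso, or an infinite path without
repetitions. For $b=0$, templates for $\EU$ and $\EG$ branch through closed
states, and their open states are leaves at which all children are false. The
templates are exactly the models of \cite[Table~2]{Rensink}, apart from the
corrections in Example~\ref{ex:corrections}.

\begin{theorem}[minimal syntactic evidence]\label{thm:minimal}
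For every assertion $a$, the minimal elements of $\{M\mid\cond_M(a)\}$ are
exactly the templates for $a$.
\end{theorem}

\begin{corollary}[minimal semantic evidence]\label{co:minimal}
Let $a=(s,\phi,b)$ be an assertion with $\child(\phi)$ unconstrained. A model
is minimal evidence for $a$ if and only if it is a template for $a$. Moreover,
all evidence for $a$ has minimal evidence for $a$ as a submodel.
\end{corollary}
The last claim is a by-product of our proof. It is not automatic, because
$\sub$ has infinite descending chains.

\begin{example}\label{ex:corrections}
These are the three differences from \cite[Table~2]{Rensink}. In each case we
give a model that refutes the printed version of both
Theorem~\ref{thm:minimal} and Corollary~\ref{co:minimal}. Here $p$ and $q$ are
distinct propositions.
\begin{enumerate}
\item The printed row for $\EU$-counterexamples has $\psi_1$ and $\psi_2$
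interchanged, evidently by a slip. For $\EUof pq$ it admits a single closed
leaf with the sole label $p\mapsto0$. A sound supermodel can make $q$, and
hence $\EUof pq$, true in that state.
\item The printed rows for $\EU$ make no exception for $\psi_1=\psi_2$. As a
minimal witness for $\EUof pp$ they admit a path of two open states, both
labelled $p\mapsto1$. Its first state alone is a smaller witness.
\item The printed row for $\EG$-counterexamples asks for a finite acyclic graph
with $s$ as its only source. We ask that all states be reachable from $s$ and
that there be no infinite path. By K\H{o}nig's lemma, the two requirements
agree on finitely branching models. However, a closed unlabelled state whose
successors are infinitely many open leaves labelled $p\mapsto0$ is a template
for the falsity of $\EG\,p$, and hence an infinite minimal
counterexample.\qed
\end{enumerate}
\end{example}

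\section{Related work}\label{sec:related}

The notion of evidence and, up to the changes indicated, the statements proved
here are due to Rensink~\cite{Rensink}. His is the only earlier proof we know
of. We take two constructions from that paper. The completion in
Lemma~\ref{lem:completion} is his, except that we add one fresh state where he
adds one for each open state. The pruning of $\EU$-counterexamples in
Lemma~\ref{lem:pruning} is sketched, for sound models, in
\cite[Note~18]{Rensink}, though it has no role in the proofs there. Our
contribution is to apply pruning to arbitrary partial models, and to obtain all
the results from the templates it produces.

Witnesses in the form of paths and lassos are classical; see,
e.g.,~\cite{CGMZ95}. Describing minimal explanations by local conditions is
also an existing idea. Mateescu~\cite{Mateescu} does so for Boolean equation
systems, using graphs with a frontier whose role resembles that of open states.
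Shoham and Grumberg~\cite{SG07} extract sufficient and minimal annotated
counterexamples for CTL from the model checking game, and Cranen, Luttik and
Willemse~\cite{CLW15} derive evidence for fixpoint logic from proof graphs.
Table~\ref{tab:templates} is in the spirit of these works. They start from the
equation system, game or proof graph of a given model, whereas minimality here
is in the order $\sub$ on partial models.

Deciding a formula on a partial structure by resolving all unknowns
optimistically or pessimistically goes back to Bruns and
Godefroid~\cite{BG00}. The difference between $\cond$ and evidence is analogous
to their difference between compositional and thorough semantics. When those
two semantics agree is studied in~\cite{GH05,GC05}.

\section{Conclusion and future work}\label{sec:conclusion}

We return to the two questions of the introduction.
\begin{enumerate}
\item[\emph{(i)}] \emph{Can the repeated case analyses be avoided?}

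Yes. The conditions of Table~\ref{tab:cond} have to be compared once with the
semantics and once with the templates, and no later step manipulates paths.
Their preservation in supermodels becomes transitivity of $\sub$. The twelve
cases of the original necessity proof are replaced by
Lemma~\ref{lem:completion}, and the twelve cases of the minimality proof, with
their subcases, by Lemma~\ref{lem:antichain}.

\item[\emph{(ii)}] \emph{Does the list contain all minimal models?}

After the corrections of Example~\ref{ex:corrections}, it does. It consists of
exactly the minimal models of the syntactic condition and, for unconstrained
children, exactly the minimal evidence.
\end{enumerate}

\paragraph{Constrained children.}
Like~\cite{Rensink}, we do not characterise minimal evidence when the children
are constrained. The proof of Theorem~\ref{thm:necessary} needs only that one
particular completion of the given model is consistent, which may be a starting
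point for weakening the hypothesis.

\clearpage
\appendix
\section{Proofs of the Main Results}\label{sec:appendix}

We fix an assertion $a=(s,\phi,b)$ and write $\cond_M$ for $\cond_M(a)$. All
templates are templates for $a$. The first two lemmas relate $\cond$ to the
semantics and to the templates.

\begin{lemma}[sound models]\label{lem:sound}
If $N$ is sound, then $\cond_N$ holds if and only if $L_N(s,\phi)=b$.
\end{lemma}
\begin{proof}
In $N$, all states are closed and the labels are the actual truth values. So
Table~\ref{tab:cond} spells out the semantics of $\phi$ for $b=1$, and its
negation for $b=0$. Only the negation of $\EU$ needs a check. On a maximal
path, look for the first state that violates $\psi_1\wedge\neg\psi_2$. If there
is one and it satisfies $\psi_2$, the path fulfils the until and lies outside
the set given for $b=0$. If there is none, or it violates both $\psi_1$ and
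$\psi_2$, the path does not fulfil the until and lies inside that set.\qed
\end{proof}

\begin{lemma}[pruning]\label{lem:pruning}
For any model $M$, $\cond_M$ holds if and only if $T\sub M$ for some
template $T$.
\end{lemma}
\begin{proof}
For $\True$, $\neg$ and $\vee$, a template is the open state $s$ with the
labels that Table~\ref{tab:cond} asks for. For $\EX$, a template below $M$ is
$s$ with one successor labelled $1$ (if $b=1$), or the closed state $s$ with
all its successors in $M$ labelled $0$ (if $b=0$). In these cases the two sides
say the same. We treat $\EU$ and $\EG$ together.

\smallskip\noindent\emph{Witnesses ($b=1$).}
Let $T\sub M$. The unique maximal path of $T$ from $s$ is a path of $M$ with
the required labels. For $\EU$, extend it to a maximal path of $M$. For $\EG$,
it is infinite or ends in a closed leaf of $T$, which is also a closed leaf of
$M$. Either way $\cond_M$ holds.

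Conversely, assume $\cond_M$. For $\EU$, take a shortest path from $s$ in
$S[\psi_1,1]^*\cdot S[\psi_2,1]$. It repeats no state, and is just $s$ if
$\psi_1=\psi_2$. For $\EG$, take the path provided by Table~\ref{tab:cond}; if
it ever returns to an earlier state, stop at the first return, which gives a
lasso. The states and transitions of the chosen path, with their kinds as in
Table~\ref{tab:templates}, form a template $T\sub M$.

\smallskip\noindent\emph{Counterexamples ($b=0$).}
Let $H$ be the set of states of $M$ at which all children of $\phi$ are
labelled $0$. Let $K=C[\psi_2,0]$ for $\EU$, and $K=C$ for $\EG$. Then
$\cond_M$ says:
\begin{quote}
$(*)$\enspace On every maximal path from $s$, the states before the first visit
to $H$ (all states, if there is no visit) lie in $K$. For $\EG$, every such
path visits $H$.
\end{quote}
Let $T\sub M$. The open states of $T$ lie in $H$. The closed ones lie in $K$
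and have the same successors in $T$ as in $M$. Hence a maximal path of $M$ from
$s$ runs through closed states of $T$ until it reaches an open one. If it never
does, it is an infinite path of $T$ or ends in a closed leaf of $T$, and for
$\EG$ both are excluded. So $(*)$ holds.

Conversely, assume $(*)$. Delete all transitions with source in $H$, and keep
the part that is still reachable from $s$. Form $T$ by giving the remaining
states in $H$ the first kind of Table~\ref{tab:templates}, and the others the
second kind. Each of the latter ends an $H$-free path from $s$, so it lies in
$K$ by $(*)$, and it has kept all its successors. Thus $T\sub M$. For $\EG$, an
infinite path or a closed leaf in $T$ would give an $H$-free maximal path of
$M$ from $s$, contrary to $(*)$. For $\EU$ with $\psi_1=\psi_2$ we have
$K\subseteq H$, so the second kind does not occur. Hence $T$ is a
template.\qed
\end{proof}

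\begin{proof}[of Theorem~\ref{thm:sufficient}]
Assume $\cond_M$, and let $N$ be sound with $M\sub N$. By
Lemma~\ref{lem:pruning} there is a template $T\sub M\sub N$, so $\cond_N$ holds
by the same lemma. Lemma~\ref{lem:sound} gives $L_N(s,\phi)=b$.\qed
\end{proof}

\noindent
For necessity we use two properties that are visible in the definition of
templates. First, all labels in a template have the same value $v$, where
$v=1-b$ if $\phi$ is a negation and $v=b$ otherwise. Second, every leaf other
than $s$ has a label. Given $M=\langle S,C,R,L\rangle$, take a fresh state $z$
and put
\[
M^+=\bigl\langle\, S\cup\{z\},\; S\cup\{z\},\;
R\cup\bigl((S\setminus C)\times\{z\}\bigr),\; L^+\bigr\rangle ,
\]
where $L^+$ extends $L$ by the value $1-v$ on all pairs in
$(S\cup\{z\})\times\child(\phi)$ where $L$ is undefined. Only open states gain
a successor, so $M\sub M^+$.

\begin{lemma}[completion]\label{lem:completion}
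If $T$ is a template and $T\sub M^+$, then $T\sub M$.
\end{lemma}
\begin{proof}
The labels of $T$ have value $v$ and the added labels do not, so
$L_T\subseteq L$. If $z$ belonged to $T$, it would therefore be an unlabelled
leaf other than $s$. Hence $S_T\subseteq S$, and so $R_T\subseteq R$. Finally,
let $t\in C_T$. Then $\suc_{M^+}(t)=\suc_T(t)$, which does not contain $z$.
Thus $t\in C$ and $\suc_M(t)=\suc_T(t)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:necessary}]
Let $M$ be evidence. Then $M^+$ labels only children of $\phi$, which are
unconstrained, so it has a sound supermodel $N$. From $M\sub N$ we get
$L_N(s,\phi)=b$, and so $\cond_N$ by Lemma~\ref{lem:sound}. In $M^+$ all states
are closed and all children are labelled everywhere. The parts of $M^+$ and $N$
reachable from $s$ therefore have the same transitions, closed states and
labels of children. As $\cond$ depends on nothing else, $\cond_{M^+}$ holds. By
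Lemma~\ref{lem:pruning} there is a template $T\sub M^+$. By
Lemma~\ref{lem:completion}, $T\sub M$, and Lemma~\ref{lem:pruning} gives
$\cond_M$.\qed
\end{proof}

\noindent
It remains to compare templates with one another.

\begin{lemma}[antichain]\label{lem:antichain}
If $T$ and $T'$ are templates and $T\sub T'$, then $T=T'$.
\end{lemma}
\begin{proof}
An $\EX$-template is determined by $\suc(s)$. This set is the same in $T$ and
$T'$, because it is a singleton in both or $s$ is closed in $T$.

For the other operators, let $t$ be a state of $T$. The features underlined in
Table~\ref{tab:templates} (having a certain label, being closed, having a
successor) persist in supermodels. So $t$ has the same kind in $T'$ as in $T$.
It thus has the same labels, and is closed in both or open in both. It also has
the same successors, since its kind either makes it closed or fixes their
number at zero or one. Hence no transition of $T'$ leaves $S_T$. As all of $T'$
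is reachable from $s$, we conclude that $T=T'$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:minimal}]
By Lemma~\ref{lem:pruning}, $\{M\mid\cond_M\}$ is the upward closure of the set
of templates. A minimal element lies above a template, and so equals it.
Conversely, if $M$ is a template and $N\sub M$ satisfies $\cond_N$, then
$T\sub N\sub M$ for some template $T$. Lemma~\ref{lem:antichain} gives $T=M$,
so $N=M$.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{co:minimal}]
Let $D$ consist of the models that label only children of $\phi$. All of them
are consistent, by hypothesis. By Theorems~\ref{thm:sufficient}
and~\ref{thm:necessary}, the evidence for $a$ is $\{M\in D\mid\cond_M\}$. Since
$D$ is closed under submodels and contains all templates, the first claim
follows from Theorem~\ref{thm:minimal}, and the second then follows from
Lemma~\ref{lem:pruning}.\qed
\end{proof}

\end{document}
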